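# Why and When Do Errors Accumulate in Deep Networks? Sharp Bounds for Nonexpansive Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find, up to constant factors, the number of parameters needed to approximate compositions of $m$-smooth functions of at most $d$ variables that are 1-Lipschitz in the maximum norm. The result is for small error, for parameters that depend continuously on the constituents, and for the worst graph with given size, depth and Strahler number, the last two at least logarithmic in the size. For $m=1$ the cost is governed by the Strahler number rather than the depth, and on trees it is linear in the size whatever their shape.

## 1. A theory of error propagation

### 1.1 Introduction

Poggio, Mhaskar, Rosasco, Miranda and Liao [1] establish the advantage of depth in two steps. Each constituent of a compositional function, with $d$ inputs and smoothness $m$, is approximated with $O(\epsilon^{-d/m})$ units. The triangle inequality then carries the errors to the output. For a graph with $S$ nodes this gives the estimate $O(S\epsilon^{-d/m})$ of [1, Theorems 2–4].

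The constant in that estimate depends on the graph, which matters when the dimension grows. Even if no constituent expands distances, the argument adds the errors along each path. For a general graph of depth $D$ it proves only
$$O\big(S(D/\epsilon)^{d/m}\big).\tag{1}$$

We show that, for constituents that are nonexpansive in the maximum norm, neither expression is the true order in general. Let $R$ be the Strahler number of the graph, which measures how often computations of equal complexity merge. Put
$$\Phi(D,R,\epsilon)=\min\Big\{\Big(\frac D\epsilon\Big)^{1/m},\frac1\epsilon\Big\}\cdot\min\Big\{\Big(\frac D\epsilon\Big)^{1/m},\frac R\epsilon\Big\}^{d-1}.$$
This quantity has three regimes.

| Depth | $\Phi(D,R,\epsilon)$ |
|---|---|
| $D\le\epsilon^{1-m}$ | $(D/\epsilon)^{d/m}$ |
| $\epsilon^{1-m}\le D\le R^m\epsilon^{1-m}$ | $\epsilon^{-1}(D/\epsilon)^{(d-1)/m}$ |
| $D\ge R^m\epsilon^{1-m}$ | $R^{d-1}\epsilon^{-d}$ |

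A network with $O(S\Phi)$ weights and a bounded number of layers per node always suffices. For small $\epsilon$, $20d\le D\le S$ and $2\log_2S\le R\le D$, there is a graph on which every method with continuous parameter selection needs this many parameters, up to a constant. For trees the sharp order is $S\Phi(D,1,\epsilon)$.

For nonexpansive constituents, and with lower bounds understood in this sense, there are three main consequences.

1. *Errors need not accumulate on trees when $m=1$.* Every binary tree with $n$ leaves costs $\Theta(n\epsilon^{-2})$. For a chain, (1) gives $n^3\epsilon^{-2}$.
2. *Depth can remove the whole benefit of smoothness.* The worst binary tree costs $\Theta(n\min\{(n/\epsilon)^{2/m},\epsilon^{-2}\})$.
3. *Reuse of intermediate values forces accumulation, but in only $d-1$ of the $d$ directions.* For $m=1$ the worst graph costs $\Theta(S^d\epsilon^{-d})$. The estimate in [1] reads $S\epsilon^{-d}$, and (1) gives $S^{d+1}\epsilon^{-d}$.

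## 2. Previous theoretical work

The argument of [1] is called good propagation of errors in [2]. It underlies the rates for composition models in [3, 4] and the recent results in [5, 6].

Bachmayr, Nouy and Schneider [7] make its dependence on the depth and on the Lipschitz constant explicit. For tree tensor networks they obtain a bound with a factor $D^3$ in the nonexpansive case. Dahmen [8] and Riekert [9] allow the number of composed maps to grow. To our knowledge, these analyses all approximate each constituent uniformly and then sum the errors. We know of no earlier improvement on (1) for deep nonexpansive compositions, and of no lower bound with the correct dependence on depth.

Several of our tools are classical. Formula (3) below is a sparse variant of McShane's extension formula [10]. The Strahler number is familiar from register allocation [11]. The hat functions and local Taylor polynomials follow Yarotsky [12]. The use of bump functions with the Borsuk–Ulam theorem follows DeVore, Howard and Micchelli [13]. The new elements are the substitutes of Section 3, which replace uniform approximation at a node, and the graph of Section 4.2.

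## 3. Function approximation on growing graphs

### 3.1 Degree of approximation

Fix integers $d\ge2$ and $m\ge1$. All implied constants depend only on $d$ and $m$. Write $I=[-1,1]$, $|\cdot|$ for the maximum norm, and $[\cdot]$ for coordinatewise clipping to $I$.

Let $H_m^k$ be the set of functions $h:I^k\to I$ that are *nonexpansive*,
$$|h(u)-h(u')|\le|u-u'|,$$
and that, if $m\ge2$, are $C^m$ with all partial derivatives of orders $2,\dots,m$ bounded by 1. This class contains the unit ball $W_m^k$ of [1]. It also contains the identity and average pooling, which $W_m^k$ excludes, and for $m=1$ it contains max pooling.

A *graph* $\mathcal G$ is directed and acyclic, with one sink and in-degrees $d_v\le d$. Its sources carry the variables, which range over $I$. Every other node $v$ carries a constituent $h_v\in H_m^{d_v}$, and the sink computes a function $f$. The *size* is the number of non-source nodes. The *depth* of a node is the length of the longest path ending there, and the depth of $\mathcal G$ is that of its sink. The graph is a *tree* if every out-degree, including those of the sources, is at most 1.

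**Definition 1.** $N(\mathcal G,\epsilon)$ is the least $N$ for which there are a continuous map from the tuples $(h_v)$, with the uniform topology, to $\mathbb R^N$, and an arbitrary decoder that recovers every $f$ from these $N$ numbers with uniform error at most $\epsilon$.

Parameters that depend continuously on $f$ also depend continuously on $(h_v)$. Our lower bounds therefore apply to the nonlinear widths [13] by which [1] measures optimality.

### 3.2 Networks and substitutes

A *network on $\mathcal G$* replaces each node by a feedforward module with $O(1)$ layers. Linear units and skip connections are allowed, and we count all weights. Unless stated otherwise, the activation is a smoothed ReLU, meaning a $C^\infty$ function $\sigma$ with $\sigma(t)-t_+$ bounded.

Give each source *rank* 0. At any other node $v$, order the inputs by decreasing rank and put
$$\ell_v=1+\operatorname{rk}(\text{second input}),\qquad \operatorname{rk}(v)=\max\{\operatorname{rk}(\text{first input}),\ell_v\},$$
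with $\ell_v=1$ if there is only one input. The rank of the sink is the *Strahler number* of $\mathcal G$. It never exceeds the depth, and it equals 1 for a chain of any length. In the upper bounds we list the arguments of $h_v$ in this order.

In proving upper bounds we assume $\epsilon\le1/4$ and aim for accuracy $4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ changes only constants.

**Definition 2.** A function $g:\mathbb R^k\to\mathbb R$ is a *$(\rho,\eta)$-substitute* for $h\in H_m^k$ if, for all $e\in[\epsilon+\rho,1]$, $u\in I^k$ and $\hat u\in\mathbb R^k$,
$$|\hat u_1-u_1|\le e\ \text{ and }\ |\hat u_i-u_i|\le e-\rho\ \ (i\ge2)\quad\Longrightarrow\quad|g(\hat u)-h(u)|\le e+\eta .$$

A substitute may differ from $h$ by about $\epsilon$ even when $\eta=0$. It is only required not to enlarge an error of that size by more than $\eta$.

**Lemma 1.** *Let $\mathcal G$ have depth at most $D$ and Strahler number at most $R$. Let $\rho_1,\dots,\rho_R\ge0$ have sum at most $\epsilon$, and let $0\le\eta\le\epsilon/D$. Replacing every $h_v$ by a $(\rho_{\ell_v},\eta)$-substitute changes $f$ by at most $3\epsilon$.*

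*Proof.* We show by induction that the error at $v$ is at most
$$e_v=\epsilon+\rho_1+\dots+\rho_{\operatorname{rk}(v)}+\eta\operatorname{depth}(v)\le3\epsilon .$$
Sources have no error. At another node put $e=e_v-\eta$. Since $\ell_v\le\operatorname{rk}(v)$, we have $e\in[\epsilon+\rho_{\ell_v},1]$. The first input has error at most $e$. The other inputs have rank less than $\ell_v$, so their errors are at most $e-\rho_{\ell_v}$. Now apply Definition 2. $\square$

### 3.3 A single node

The key step is that a substitute can be built from $O(1/\epsilon)$ slices of $h$, however small $\eta$ is. Write $u=(y,w)\in I\times I^{k-1}$. Let $\beta=1/\lceil2/\epsilon\rceil$, and let $y_j=j\beta$ run over the multiples of $\beta$ in $I$.

**Lemma 2.** *Let $h\in H_m^k$. Suppose that for every $j$ and every $w\in I^{k-1}$ the function $g_j:I^{k-1}\to\mathbb R$ satisfies*
$$|g_j(w)-h(y_j,w^*)|\le\eta\quad\text{for some }w^*\in I^{k-1}\text{ with }|w^*-w|\le\rho.\tag{2}$$
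*For $(\hat y,\hat w)=[\hat u]$ put $t_j=|\hat y-y_j|$ and*
$$g(\hat u)=\min_{j}\ \min_{\tau\in\{\pm1\}^{k-1}}G_{j,\tau},\qquad G_{j,\tau}=g_j([\hat w+t_j\tau])+t_j.\tag{3}$$
*Then $g$ is a $(\rho,\eta)$-substitute for $h$.*

*Proof.* Take $e$, $u=(y,w)$ and $\hat u$ as in Definition 2. Clipping does not increase the distance to $u$ in any coordinate, so $|\hat y-y|\le e$ and $|\hat w-w|\le e-\rho$. For each pair $(j,\tau)$, the point $w^*$ that (2) assigns to $[\hat w+t_j\tau]$ satisfies
$$|w^*-w|\le\rho+|\hat w+t_j\tau-w|.\tag{4}$$

For every pair, $(y_j,w^*)$ is therefore within $e+t_j$ of $u$. Hence
$$G_{j,\tau}\ge h(u)-(e+t_j)-\eta+t_j=h(u)-e-\eta .$$

For the reverse inequality, choose the signs $\tau$ to point from $\hat w$ toward $w$. Choose $y_j$ to be the first knot met on moving from $\hat y$ in the direction of $y$. Break ties arbitrarily. Then $t=t_j\le\beta$, so $2t\le\epsilon\le e-\rho$. It follows that
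$$|y_j-y|\le\max\{t,e-t\}=e-t,$$
$$|\hat w+t\tau-w|\le\max\{t,e-\rho-t\}=e-\rho-t.$$
By (4), $(y_j,w^*)$ is within $e-t$ of $u$. So $G_{j,\tau}\le h(u)+(e-t)+\eta+t=h(u)+e+\eta$. $\square$

By a *circuit* we mean a network made of affine maps, ReLUs and products of two numbers.

**Lemma 3.** *For $0<\rho,\eta\le1$ and $k\le d$, every $h\in H_m^k$ has the following substitutes, computed by circuits of depth $O(1)$:*

- *(A) a $(0,\eta)$-substitute with $O(\eta^{-d/m})$ weights;*
- *(B) a $(0,\eta)$-substitute with $O(\epsilon^{-1}\eta^{-(d-1)/m})$ weights;*
- *(C) a $(\rho,0)$-substitute with $O(\epsilon^{-1}\rho^{-(d-1)})$ weights and no products.*

*The wiring does not depend on $h$. The weights that depend on $h$ are bounded and continuous in $h$.*

*Proof.* Let
$$\Lambda(x)=\big(1-\max\{0,x_1,\dots,x_k\}+\min\{0,x_1,\dots,x_k\}\big)_+ .$$
For $z\in\mathbb Z^k$ and $U$ uniform on $[0,1)$, the number $\Lambda(x-z)$ is the probability that $\lfloor x+U\mathbf 1\rfloor=z$. So these translates form a partition of unity, and $\Lambda(x)=0$ for $|x|\ge1$. For $1/\delta$ an integer, consider
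$$\sum_{z\in\delta\mathbb Z^k\cap I^k}\Lambda\big((u-z)/\delta\big)P_z(u),\tag{5}$$
where $P_z$ is the Taylor polynomial of $h$ at $z$ of degree $m-1$. This approximates $h$ on $I^k$ within $O(\delta^m)$ and has $O(\delta^{-k})$ weights. Clipping the input gives (A).

For (B), apply (5) to each slice $h(y_j,\cdot)$ and use Lemma 2 with $w^*=w$.

For (C), apply (5) to each slice with constant polynomials $P_z=h(y_j,z)$ and mesh $1/\lceil1/\rho\rceil$. Then $g_j(w)$ is an average of values that the slice takes within distance $\rho$ of $w$. The intermediate value theorem gives (2) with $\eta=0$.

To compute (3) in bounded depth, replace $G_{j,\tau}$ by
$$\widetilde G_{j,\tau}=\min\{1,\ G_{j,\tau}+6(t_j-\beta)_+/\beta\}.$$
Both inequalities in the proof of Lemma 2 remain true. Since $G_{j,\tau}\ge-2$, we have $\widetilde G_{j,\tau}=1$ unless $t_j<3\beta/2$. For fixed $\tau$, each residue class of $j$ modulo 3 thus contains at most one term different from 1, and the minimum over the class is $1+\sum_j(\widetilde G_{j,\tau}-1)$. A minimum of $3\cdot2^{k-1}$ numbers remains.

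The only weights that depend on $h$ are derivatives of order less than $m$ at fixed points. They are bounded. They are continuous because $H_m^k$ is precompact in $C^{m-1}$. $\square$

*From circuits to networks.* As $\lambda\to\infty$, $\lambda^{-1}\sigma(\lambda t)$ tends uniformly to $t_+$. Second differences of $\sigma$ at a point where $\sigma''\ne0$ approximate $t^2$, and hence products, on compact sets. For fixed $\mathcal G$ and $\epsilon$, the circuit is fixed and its weights are bounded. We may therefore replace each gate by $O(1)$ units and change the output by at most $\epsilon$, uniformly over the class.

### 3.4 Hierarchically local networks

**Theorem 1.** *Let $\mathcal G$ be a tree of size at most $S$ and depth at most $D$, with constituents $h_v\in H_m^{d_v}$, and let $0<\epsilon\le1$. A network on $\mathcal G$ with*
$$O\big(S\,\Phi(D,1,\epsilon)\big)=O\big(S\min\{(D/\epsilon)^{d/m},\epsilon^{-d}\}\big)$$
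*weights approximates $f$ within $\epsilon$. The weights depend continuously on the constituents, so the same bound holds for $N(\mathcal G,\epsilon)$. The bound $O(S\epsilon^{-d})$ also holds with the ordinary ReLU.*

*Proof.* The first term of the minimum follows from Lemma 1 and (A), with $\eta=\epsilon/D$ and all $\rho_j=0$.

For the second term we claim that
$$\#\{v:\ell_v\ge j+1\}\le2^{1-j}S\qquad(j\ge1).\tag{6}$$
For $j\ge2$, a minimal node of rank at least $j$ has two inputs of rank $j-1$. By induction, the subtree of any node of rank at least $j\ge1$ has size at least $2^{j-1}$. The nodes of rank at least $j$ therefore form a tree with at most $2^{1-j}S$ leaves. Every $v$ with $\ell_v\ge j+1$ is a branching node of that tree, which proves (6).

Now use Lemma 1 and (C), with $\eta=0$ and $\rho_j=\epsilon/(j(j+1))$. By (6), the number of weights is
$$O\Big(\epsilon^{-1}\sum_v\rho_{\ell_v}^{-(d-1)}\Big)=O\Big(S\epsilon^{-d}\sum_{j\ge1}j^{2d}2^{-j}\Big)=O(S\epsilon^{-d}).\qquad\square$$

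With shared weights, even the factor $S$ disappears on a chain.

**Corollary 1.** *For $h\in H_1^d$ and $0<\epsilon\le1$ there is a ReLU network $g$ with $O(\epsilon^{-d})$ weights and the following property. For every $z_0=\hat z_0\in I$ and all inputs $x_t\in I^{d-1}$, the sequences $z_t=h(z_{t-1},x_t)$ and $\hat z_t=g(\hat z_{t-1},x_t)$ stay within $\epsilon$ of each other for all $t$.*

*Proof.* The $(\epsilon,0)$-substitute (C) preserves the error bound $e=2\epsilon$ at every step. Rescale $\epsilon$. $\square$

Approximation over an infinite horizon is usually derived from fading memory [14]. Corollary 1 does not need that assumption, which fails already for the running maximum.

## 4. General compositional graphs

**Theorem 2.** *Let $\mathcal G$ have size at most $S$, depth at most $D$ and Strahler number at most $R$, with constituents $h_v\in H_m^{d_v}$, and let $0<\epsilon\le1$. A network on $\mathcal G$ with $O(S\,\Phi(D,R,\epsilon))$ weights approximates $f$ within $\epsilon$. The weights depend continuously on the constituents, so the same bound holds for $N(\mathcal G,\epsilon)$. The bound $O(SR^{d-1}\epsilon^{-d})$ also holds with the ordinary ReLU.*

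*Proof.* Apply Lemma 1 in each of the three regimes of Section 1.1. In the first use (A), and in the second use (B), both with $\eta=\epsilon/D$ and $\rho_j=0$. In the third use (C), with $\eta=0$ and $\rho_j=\epsilon/R$. $\square$

### 4.1 Nodes with one hidden layer

In [1] each node has a single hidden layer. On trees this restriction costs at most a logarithmic factor relative to $S\epsilon^{-d}$.

**Theorem 3.** *Let $\sigma$ be any $C^\infty$ function that is not a polynomial. Let $\mathcal G$ be a tree of size $S$ with constituents $h_v\in H_1^{d_v}$, and let $0<\epsilon\le1/2$. A network on $\mathcal G$ with one hidden layer per node and $O(S\epsilon^{-d}\log^d(S/\epsilon))$ units approximates $f$ within $\epsilon$.*

*Proof.* Let $h\in H_1^k$ and $0<\rho,\eta\le1/4$. Put $\lambda=\ln(4d/\eta)$, and let $\xi\in\mathbb R^k$ have independent centered Gaussian coordinates of variance $\rho^2/(8\lambda)$. Let $\xi'$ be $\xi$ clipped to $[-\rho/2,\rho/2]^k$. Define
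$$g(u)=\mathbb E\,h([u+\xi]),\qquad g^\circ(u)=\mathbb E\,h([u+\xi']).$$
The Gaussian tail bound gives $|g-g^\circ|\le4d\exp(-\lambda)=\eta$.

In the situation of Definition 2, with $\Delta=\hat u_1-u_1$,
$$|g^\circ(\hat u)-h(u)|\le\mathbb E\max\{|\Delta+\xi_1'|,\ e-\rho/2\}.$$
The right side is convex in $\Delta$ and equals $e$ at $\Delta=\pm e$. So $g^\circ$ is a $(\rho,0)$-substitute.

The function $g$ is entire, and $|g(u+iy)|\le\exp(4\lambda\|y\|_2^2/\rho^2)$. On the product of the Bernstein ellipses of $[-2,2]$ with parameter $\exp\rho$ we have $|y|\le3\rho$. Truncating the Chebyshev series of $g$ at degree $q$ in each variable thus leaves an error
$$O\big(\rho^{-d}\exp(36d\lambda-\rho q)\big)$$
on $[-2,2]^k$. This is at most $\eta$ for some $q=O(\rho^{-1}\log(1/\rho\eta))$.

A polynomial of degree $q$ in each of $k$ variables is a uniform limit, on a cube, of one-hidden-layer networks with $O(q^k)$ units ([15, Lemma 3.2]; see the notes to [1, Theorem 1]). Only points $\hat u\in[-2,2]^k$ occur in Definition 2. We obtain a $(\rho,3\eta)$-substitute with $O(q^d)$ units.

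Take $\eta=\epsilon/(3S)$ and $\rho_j=\epsilon/(j(j+1))$. Apply Lemma 1 and sum the sizes using (6). $\square$

### 4.2 Lower bounds and gaps

**Theorem 4.** *There are $c,\epsilon_0>0$, depending only on $d$ and $m$, such that the following holds for $0<\epsilon\le\epsilon_0$ and integers $20d\le D\le S$.*

- *(a) If $2\log_2S\le R\le D$, some graph of size at most $S$, depth at most $D$ and Strahler number at most $R$ has $N(\mathcal G,\epsilon)\ge cS\,\Phi(D,R,\epsilon)$.*
- *(b) If $2\log_2S\le D$, some tree of size at most $S$ and depth at most $D$ has $N(\mathcal G,\epsilon)\ge cS\,\Phi(D,1,\epsilon)$.*

*The same lower bounds hold, with no continuity assumption, for the number of bits needed to encode the class to accuracy $\epsilon$.*

We write $\operatorname{av}$ for the mean of the coordinates of a vector.

**Lemma 4.** *Suppose that the constituents depend continuously on $\theta\in[-1,1]^P$, and that $\|f_\theta-f_{\theta'}\|_\infty>2\epsilon$ whenever $\frac1P\sum_j|\theta_j-\theta'_j|\ge\frac12$. Then $N(\mathcal G,\epsilon)>P/2$, and encoding to accuracy $\epsilon$ needs at least $P/8$ bits.*

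*Proof.* Suppose that $N\le P/2$ parameters suffice. For $\xi$ in the unit sphere of $\mathbb R^{N+1}$, at most $N$ of the numbers $\sum_{i=0}^N\xi_ij^i$, $1\le j\le P$, vanish. By compactness there is a $\lambda$ such that the odd continuous map
$$\theta_j(\xi)=\Big[\lambda\sum_{i=0}^N\xi_ij^i\Big]$$
always has at least $P-N$ coordinates equal to $\pm1$. By the Borsuk–Ulam theorem, some $\theta(\xi)$ and its negative receive the same parameters. Their functions are more than $2\epsilon$ apart, a contradiction.

For bits, a greedy choice with Hoeffding's inequality gives at least $\exp(P/8)$ sign vectors at pairwise Hamming distance at least $P/4$. These need distinct codes. $\square$

*Proof of Theorem 4.* We build a graph whose lines all carry the same accumulated error. The differences between lines hold an address in a table, and each reading of a table adds slightly to the error.

**Step 1: parameters.** Put $J=\max\{1,\lfloor R/(20d)\rfloor\}$ in case (a) and $J=1$ in case (b). Set
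$$Q=\lfloor D/(20dJ)\rfloor\ge1,\qquad T=JQ,\qquad\eta=2^{d+7}\epsilon/T,\qquad\alpha=1/(2Q).$$
Then $D/(40d)\le T\le D/(20d)$.

We will use smooth constituents on $\mathbb R^{d_v}$ that vanish at 0 and whose derivatives of orders $2,\dots,m$ are bounded by $3^{-m}$. They are nonexpansive except at *table nodes*, where they are $(1+1/T)$-Lipschitz. Each path will contain at most $T$ table nodes.

Such a composition can be rescaled into our class. Let $j(v)$ be the largest number of table nodes on a path ending at $v$, and put $\mu_v=(1+1/T)^{-j(v)}\in[1/3,1]$. Replace $h_v$ by
$$u\mapsto\mu_v\,h_v\big((u_{v'}/\mu_{v'})_{v'\to v}\big).$$
This map is nonexpansive and vanishes at 0, so it sends $I^{d_v}$ into $I$. Its derivatives of orders $2,\dots,m$ are bounded by 1. The output is multiplied by a fixed factor of at least $1/3$.

**Step 2: switches.** The function $z+\frac14\operatorname{sgn}x$ is nonexpansive on the set $\{|z|\le\frac12,\ |x|\ge\frac34\}$. Extend it nonexpansively to $\mathbb R^2$ [10], take the odd part, and convolve with an even smooth probability density supported in $[-\frac14,\frac14]^2$. The result $q$ is odd and nonexpansive, and its derivatives of each positive order are bounded.

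Put $\chi_\gamma(z,x)=(1-4\gamma)z+4\gamma q(z,x)$. Fix $a\le1/16$ so small that $\chi_\gamma$ meets the requirements of Step 1 for $0<\gamma\le a$. Then
$$\chi_\gamma(z,\pm1)=z\pm\gamma\qquad(|z|\le1/4).\tag{7}$$
A binary input can thus shift a line without damping the error that the line carries.

**Step 3: tables.** Let $K$ be a large constant, chosen below, and put
$$r=K\max\{\eta^{1/m},T\eta\},\qquad r'=K\max\{\eta^{1/m},Q\eta\}.$$
We choose $\epsilon_0$ after $K$, so that $r\le a$. Divide the box $B=[0,a]\times[-a/2,a/2]^{d-1}$ into equal cells whose first side lies in $[r,2r]$ and whose other sides lie in $[r',2r']$.

Fix a smooth $\varphi\ge0$ supported in $(0,1)$, with maximum 1 and integral at least $1/2$. On each cell place the tensor product of rescaled copies of $\varphi$. A *table* $\Psi(y,s)$ is $\eta$ times a linear combination of these bumps, with coefficients in $[-1,1]$. Then $|\Psi|\le\eta$ and
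$$|\partial_y\Psi|=O\Big(\frac1{KT}\Big),\qquad|\partial_{s_i}\Psi|=O\Big(\frac1{KQ}\Big).\tag{8}$$
The derivatives of orders $2,\dots,m$ are $O(1/K)$. These implied constants do not depend on $K$.

**Step 4: the ladder.** A ladder has a scalar line $z$ and two vector lines $w^\pm\in\mathbb R^{d-1}$, all starting at sources. It consists of $J$ blocks of $Q$ *readings*, with a *refresh* between consecutive blocks. Let $\mathbf e=(1,0,\dots,0)\in\mathbb R^{d-1}$.

Reading number $t$ has its own table $\Psi_t$ and a new source $c_t$. Let $p^\pm$ be $w^\pm$ with its first coordinate replaced by $\chi_a(w_1^\pm,\pm c_t)$. The table node computes
$$z^*=(1-\alpha)z+\alpha\operatorname{av}p^++\Psi_t(z,p^+-z\mathbf1-a\mathbf e)-\Psi_t(z,p^+-z\mathbf1+a\mathbf e).$$
The next node computes the new value
$$z\leftarrow\frac{z^*+\alpha\operatorname{av}p^-}{1+\alpha}.$$
A refresh has new sources $b_1,\dots,b_{d-1}$ and performs
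$$w_i^\pm\leftarrow\chi_{a/4}\big(\tfrac12(w_i^\pm+z),\pm b_i\big),$$
using two nodes for each line. The output of the ladder is the last value of $z$.

Every node has at most $d$ inputs, and every constituent vanishes at 0. By (8), for large $K$ all first partial derivatives of a table node are nonnegative. Their sum is the derivative in the direction $(1,\dots,1)$, along which $p^+-z\mathbf1$ is constant. That sum is therefore $1+O(1/(KT))\le1+1/T$. So the requirements of Step 1 hold for large $K$.

**Step 5: the output of a ladder.** Take $(y,s)\in B$, start from $z=y$ and $w^\pm=y\mathbf1\pm s$, and give all sources $b_i$ and $c_t$ values in $\{\pm1\}$.

We claim that throughout the ladder $w^\pm=\bar w\mathbf1\pm s$, where initially $\bar w=y$, and the variables change as follows:
$$\text{reading:}\quad z\leftarrow\frac{(1-\alpha)z+2\alpha\bar w+\pi_t}{1+\alpha},\qquad\pi_t=c_t\Psi_t\big(z,\,s+(\bar w-z)\mathbf1\big),$$
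$$\text{refresh:}\quad\bar w\leftarrow\tfrac12(\bar w+z),\qquad s\leftarrow\tfrac12s+\tfrac a4b.$$

As long as these formulas hold, $z$ and $\bar w$ are updated by convex combinations, apart from a term of size at most $\eta$ in each reading. A block increases $|z-\bar w|$ by at most $Q\eta$, and a refresh halves it. Hence
$$|z-y|\le T\eta,\qquad|\bar w-y|\le T\eta,\qquad|z-\bar w|\le2Q\eta,\qquad|s|\le a/2.\tag{9}$$
Since $T\eta\le a/K$, for $K\ge4$ these bounds keep every switch within the range of (7). They also give $|w_1^+-z|\le a$, so the table term not selected by $c_t$ vanishes. The claim follows by induction.

Write $s_t$ for the value of $s$ at reading $t$. It depends neither on the tables nor on the signs $c_1,\dots,c_T$. By (8) and (9),
$$\pi_t=c_t\Psi_t(y,s_t)+O(\eta/K).$$

The output is $y+\sum_t\omega_t\pi_t$, where the $\omega_t$ depend only on $t$, $Q$ and $J$. Just after reading $t$, the coefficient of $\pi_t$ in $z$ is $1/(1+\alpha)\ge2/3$. At the end of that block it is at least $\frac23(1-1/Q)^{Q-1}\ge2/9$. After a refresh, its coefficients in both $z$ and $\bar w$ lie in $[1/9,1]$, and later convex combinations keep them there. Thus
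$$\text{output}=y+\sum_{t=1}^T\omega_tc_t\Psi_t(y,s_t)+O(T\eta/K),\qquad\tfrac19\le\omega_t\le1.\tag{10}$$

In case (b) there is only one block. We delete the lines $w^\pm$ and the switches, and give each reading its own sources $p^\pm$. We feed these sources the values $y\mathbf1\pm(s+ac_t\mathbf e)$. The ladder is now a tree, and (10) is unchanged.

**Step 6: separation.** Let $M$ be the largest power of 2 with $5dTM\le S$. The graph $\mathcal G$ averages $M$ disjoint ladders through a balanced binary tree. Let $\theta\in[-1,1]^P$ list the coefficients of all $MT$ tables.

Fix $\theta$ and $\theta'$ with $\frac1P\sum_j|\theta_j-\theta_j'|\ge\frac12$. In each ladder draw the initial $(y,s)$ uniformly from $B$, and draw the signs $b_i$ independently and uniformly. A refresh preserves the uniform distribution of $s$, so every $(y,s_t)$ is uniform on $B$. Choose $c_t$ to be the sign of $(\Psi_t-\Psi_t')(y,s_t)$, with $c_t=1$ when this is zero.

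The bumps have disjoint supports, and each has mean at least $2^{-d}$ on its cell. Taking expectations in (10) gives
$$\|f_\theta-f_{\theta'}\|_\infty\ge T\eta\Big(\frac{2^{-d}}{18}-O(1/K)\Big)\ge\frac{2^{-d}T\eta}{20}=6.4\,\epsilon$$
for large $K$. After the rescaling of Step 1 the distance still exceeds $2\epsilon$, so Lemma 4 applies.

Finally,
$$P\ge MT\,\frac a{2r}\Big(\frac a{2r'}\Big)^{d-1}.$$
Here $MT\ge S/(10d)$, $\eta\asymp\epsilon/D$, $T\eta\asymp\epsilon$ and $Q\eta\asymp\epsilon/J$. So $P$ is at least a constant times $S\,\Phi(D,J,\epsilon)$. In case (a), $J\ge R/(40d)$.

**Step 7: size, depth and rank.** A block with its refresh has at most $4Q+4(d-1)\le4dQ$ nodes and depth at most $2Q+3\le5Q$. So $\mathcal G$ has size at most $4dTM+M\le S$ and depth at most $5T+\log_2S\le D$.

In block $j$, by induction, the lines $w^\pm$ and $p^\pm$ have rank at most $j$, and the line $z$ has rank at most $j+1$. The Strahler number is therefore at most $J+1+\log_2M$. In case (a), since $M\le S/10$, this is at most $(R/40+2)+(R/2-3)\le R$. $\square$

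For $m=1$, Theorem 1 is sharp on each full tree separately.

**Proposition 1.** *Let $m=1$, and let $\mathcal G$ be any tree of size $S$ whose non-source nodes all have exactly $d$ inputs. Then $N(\mathcal G,\epsilon)\asymp S\epsilon^{-d}$ for $0<\epsilon\le\epsilon_0(d)$.*

*Proof.* Only the lower bound remains. Define $h_0(u)=\max_iu_i$ when at least $d-1$ coordinates of $u$ equal $-1$, and $h_0=0$ on the cube $[\frac14,\frac12]^d$. These two sets are at distance at least $5/4$, so $h_0$ is nonexpansive. Extend it to a nonexpansive map $I^d\to I$.

At node $v$ use $h_0+\Psi_v$. Here $\Psi_v$ is a combination, with coefficients in $[-1,1]$, of order $\epsilon^{-d}$ disjoint nonexpansive bumps of height $5\epsilon$ inside the cube. The sum is nonexpansive, because $h_0$ vanishes inside the cube and $\Psi_v$ vanishes outside it.

Given $v$ and a point $u$ of the cube, set one leaf below the $i$-th input of $v$ equal to $u_i$, and set all other leaves of the tree to $-1$. The output is then $\Psi_v(u)$. Hence $\|f_\theta-f_{\theta'}\|_\infty\ge5\epsilon\max_j|\theta_j-\theta_j'|$, and Lemma 4 applies. $\square$

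## 5. Notes on the cost of depth

1. *The estimate of [1].* For nonexpansive constituents and continuous parameter selection, the bound $O(S\epsilon^{-d/m})$ holds uniformly over trees exactly when $m=1$. For no $m$ does it hold uniformly over graphs. The loss is at most polynomial, so the conclusion of [1] that the curse of dimensionality is avoided stands for this class.

2. *Balanced trees.* Theorem 4 needs some lower bound on $D$. In a balanced binary tree with $n$ leaves, one may give the $n2^{-j}$ nodes at height $j$ the accuracy $\epsilon/(j(j+1))$. The triangle inequality then already yields $O(n\epsilon^{-2/m})$.

3. *Scope.* The upper bounds apply to the unit balls $W_m^k$ of [1]. The lower bounds use the larger class $H_m^k$, and we do not claim them for $W_m^k$. They also do not cover real weights of unlimited precision chosen discontinuously, which can beat continuous rates even at a single node [12].

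4. *Open questions.* We do not know whether the logarithm in Theorem 3 is necessary, or whether Theorem 2 holds with one hidden layer per node. A formula for $N(\mathcal G,\epsilon)$ on every individual graph, extending Proposition 1, is also open.
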